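# Polynomial-time learning of non-monotone dynamic treatment regimes: the exact regret exponent under a lattice assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an optimal dynamic treatment regime can be learned in polynomial time when the treatment contrast at each of $H$ stages is an unknown function of an unknown linear index. The data come from a sequentially randomized trial with bounded outcomes and bounded, otherwise arbitrary covariates. Each link function has at most $K\ge2$ monotone pieces and $s\ge1$ bounded derivatives. The nonzero contrasts obey a margin condition with exponent $\kappa\ge0$. Put $q=1+(K-1)/\min(s,K-1)$ and $\rho=(1+\kappa)/(q+\kappa)<1$.

For fixed $H,K,s,\kappa$, we construct a polynomial-time backward induction with regret $n^{-\rho^H/2}$, up to a factor polynomial in the dimension and in $\log n$. Under the learning with errors assumption, no polynomial-time method attains a larger exponent, even if it runs the trial adaptively. For links with one turn and no margin condition, the exponents for one, two and three stages are $1/4$, $1/8$ and $1/16$, however smooth the links are. In contrast, for every $H$ the exponent is at least $1/3$ when the links are monotone, and at least $1/2$ when computation is unrestricted.

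## 1 Introduction

Patients differ in how much they gain from a treatment, and the gain need not increase steadily with any risk score. A drug may help patients at both ends of a scale and harm those in the middle. For chronic conditions, treatment is also chosen repeatedly. A dynamic treatment regime specifies one decision rule for each occasion, and its regret is the expected outcome that it loses relative to the best regime.

Model-based methods estimate a regime by backward induction. Q-learning models the whole conditional mean of the outcome, whereas A-learning models only the contrast between treatments (Murphy, 2003; Robins, 2004). For one decision, Fan et al. (2017) take the contrast to be an unknown increasing function of a linear index. Ghosh, Ma, Zhu and Wang (2021) remove monotonicity, study a robust estimating equation in fixed dimension, and propose backward induction over several decisions as a further problem.

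Value search methods instead maximize an estimated value over a class of regimes (Zhang et al., 2013; Zhao et al., 2015). An exact maximizer has regret of order $n^{-1/2}$ (Kitagawa and Tetenov, 2018; Sakaguchi, 2024), but exhaustive search over index rules takes time exponential in the number of covariates. These results leave open what can be computed.

Learning theory gives partial answers. Monotone single-index models can be fitted in polynomial time for arbitrary bounded covariates (Kalai and Sastry, 2009; Kakade et al., 2011). For non-monotone links, Damian et al. (2024) and Joshi et al. (2025) obtain sharp results for Gaussian and spherically symmetric covariates, with lower bounds for restricted classes of algorithms. Dey et al. (2026) treat a bandit version under a nonzero first-order signal. Song et al. (2021) prove cryptographic hardness for rapidly oscillating links. Kane et al. (2022) and Golowich et al. (2024) prove that certain reinforcement learning problems are hard when the horizon grows with the size of the problem.

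In this paper, we find the best regret exponent of polynomial-time methods for single-index contrasts with a bounded number of turns and any fixed number of stages. The lower bound assumes the hardness of learning with errors, and polynomial factors in the dimension are ignored. Each stage multiplies the exponent by the same factor $\rho<1$. Thus the sample size needed for regret $\varepsilon$ scales as $\varepsilon^{-2/\rho^H}$, which is doubly exponential in the number of stages. A single turn in each link is enough to cause this decay, and monotone links do not suffer from it. We are not aware of an earlier determination of the exponent even for one stage.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Model and Estimation

At stage $h=1,\dots,H$, a patient has covariates $X_h\in\mathbb R^d$, which may include summaries of the past, and receives treatment $A_h\in\{0,1\}$. A final outcome $Y$ is then observed. The history is $\mathcal H_h=(X_1,A_1,\dots,A_{h-1},X_h)$. We observe $n$ independent patients under the usual causal assumptions.

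**Assumption 1** (Consistency). The observed covariates and outcome are the potential ones under the treatments received.

**Assumption 2** (Sequential randomization). Given $\mathcal H_h$ and all potential variables, $A_h=1$ with a recorded probability $\pi_h=\pi_h(\mathcal H_h)\in[c_0,1-c_0]$, where $c_0>0$.

Define
$$
\mu_H(\mathcal H_H,a)=E(Y\mid\mathcal H_H,A_H=a),\qquad
\mu_h(\mathcal H_h,a)=E\{\max_{a'}\mu_{h+1}(\mathcal H_{h+1},a')\mid\mathcal H_h,A_h=a\}.
$$
The model is
$$
\tau_h:=\mu_h(\mathcal H_h,1)-\mu_h(\mathcal H_h,0)=Q_h(\beta_h^{\rm T}X_h),\qquad h=1,\dots,H, \tag{1}
$$
with $Q_h$ and $\beta_h$ unknown. No model is imposed on the baselines $\mu_h(\cdot,0)$ or on the covariates. For $H=1$, (1) is the model of Ghosh et al. (2021).

The optimal regime treats when $\tau_h>0$. The regret $\mathrm{Reg}(D)$ of a regime $D$ is the optimal mean outcome minus the mean outcome under $D$.

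Backward induction leads to the following regression problem. We observe independent copies $(X_i,Z_i)$, $i\le n$, of a pair with $|Z|\le B$ and
$$
E(Z\mid X)=Q(T)+b(X),\qquad T=\beta^{\rm T}X. \tag{2}
$$
The unknown bias $b$ comes from errors at later stages.

An estimating equation that is linear in $X$ may miss a non-monotone link. For example, an even link is uncorrelated with every linear function of a centered Gaussian $X$. We instead seek forecasts $f_i$ with
$$
\sum_i 1(f_i\in J)(Z_i-f_i)\phi(X_i)\approx0,\qquad \phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes K}), \tag{3}
$$
for every interval $J$. If $Q$ has $K$ monotone pieces, then $Q-v$ agrees in sign with a polynomial of degree at most $K$, so (3) forces $f_i$ towards $Q(T_i)$. To obtain the sharp dependence on $n$ and $b$, we insert weights into (3).

Forecasts take values in the grid $\{-B+2Bj/n:0\le j\le n\}$. A *grid interval* is a set of consecutive grid points. Let
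$$
L=16(d+1)\lceil\log(1+2n^3)\rceil,\qquad n_l=2^{-l}n,\qquad \bar x=(1,x^{\rm T})^{\rm T}.
$$
The *layers* are the integers $l\ge0$ with $n_l\ge L$. We assume $n\ge L$, since otherwise our bounds are trivial. For each grid interval $I$ and layer $l$, we maintain a matrix $M_{I,l}$, initially $n^{-2}$ times the identity of order $d+1$.

**Algorithm.** Carry out Steps 1–4 for $i=1,\dots,n$.

**Step 1.** Define weights $\omega_{I,l,i}(x)$ by visiting the layers in increasing order. In layer $l$, take the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ with
$$
\omega^2\,\bar x^{\rm T}M_{I,l}^{-1}\bar x\le L/n_l .
$$
Once a layer gives weight one, all later layers give weight zero.

**Step 2.** For grid intervals $J\subseteq I$ and a layer $l$, write
$$
\psi_j=n\,1(f_j\in J)\,\omega_{I,l,j}(X_j)\phi(X_j),\qquad r_j=(Z_j-f_j)/(2B).
$$
Put $S_i=\sum_{j\le i}r_j\psi_j$ and $\Sigma_i=\mathrm{Id}+\sum_{j\le i}\psi_j\psi_j^{\rm T}$, and define
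$$
\Phi_i=\sum_{I,J,l}(\det\Sigma_i)^{-1/2}\exp(S_i^{\rm T}\Sigma_i^{-1}S_i/2).
$$
Let $\Phi_i(x,v,r)$ be the value that $\Phi_i$ would take if $(X_i,f_i,r_i)=(x,v,r)$. Set
$$
\lambda_i(x,v)=\{\Phi_i(x,v,1)-\Phi_i(x,v,-1)\}/(2\Phi_{i-1}).
$$

**Step 3.** Define a distribution $\varpi_i(\cdot\mid x)$ on the grid. If $\lambda_i(x,-B)\le0$, it is the point mass at $-B$. Failing that, if $\lambda_i(x,B)\ge0$, it is the point mass at $B$. Otherwise take the first neighbours $v<v'$ with $\lambda_i(x,v)>0\ge\lambda_i(x,v')$, and mix them so that $\lambda_i(x,\cdot)$ has mean zero.

**Step 4.** Draw $f_i\sim\varpi_i(\cdot\mid X_i)$. For all $I\ni f_i$ and all $l$, add $\omega_{I,l,i}(X_i)^2\bar X_i\bar X_i^{\rm T}$ to $M_{I,l}$.

**Step 5.** Return $\widehat\tau(x)=n^{-1}\sum_i\sum_v v\,\varpi_i(v\mid x)$.

To estimate the regime, form $H$ disjoint groups of $\lfloor n/H\rfloor$ patients. For $h=H,\dots,1$, apply the algorithm to group $h$, with covariate $X_h$, bound $B=\lceil c_0^{-H}\rceil$ and response
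$$
Z_h=Y\,\frac{A_h-\pi_h}{\pi_h(1-\pi_h)}\prod_{j>h}\frac{1\{A_j=\widehat D_j(X_j)\}}{A_j\pi_j+(1-A_j)(1-\pi_j)} . \tag{4}
$$
Then set $\widehat D_h(x)=1\{\widehat\tau_h(x)>0\}$.

Several ingredients are borrowed. Equation (3) is a form of multicalibration (Hébert-Johnson et al., 2018), which Globus-Harris et al. (2023) use for regression. Step 3 follows defensive forecasting (Vovk et al., 2005; Gupta et al., 2022). The potential is the usual Gaussian mixture (Abbasi-Yadkori et al., 2011). He et al. (2022) use leverage weights against corrupted responses, and the weighting in (4) follows Zhao et al. (2015).

## 3 Theoretical Properties

We impose the following conditions at every stage.

**Regularity Conditions.**

- **(C1)** $\|X_h\|\le1$, $\|\beta_h\|\le1$ and $|Y|\le1$.
- **(C2)** $Q_h:[-1,1]\to[-2,2]$ has $s\ge1$ continuous derivatives, each bounded by one in absolute value.
- **(C3)** $[-1,1]$ is a union of at most $K$ intervals on each of which $Q_h$ is weakly monotone.
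- **(C4)** $\Pr(0<|\tau_h|\le u)\le C_0u^\kappa$ for all $u>0$, where $C_0\ge1$ and $\kappa\ge0$ is rational.

Condition (C4) is the margin condition of Audibert and Tsybakov (2007). It allows patients with no treatment effect, and it is void when $\kappa=0$. For $K\ge2$, define
$$
s_*=\min(s,K-1),\qquad q=1+\frac{K-1}{s_*}\ge2,\qquad \rho=\frac{1+\kappa}{q+\kappa}.
$$
The quantities $H,K,s,\kappa,c_0,C_0$ and $B$ are fixed. Positive constants $c$ and $C$ may depend on them and may change from line to line.

A learner is *efficient* if fitting its regime and evaluating that regime on a new patient both take time polynomial in $(n,d)$. The regime may be randomized and may have any form. The learner *attains exponent* $\alpha$ if, for some constant $C'$,
$$
E\,\mathrm{Reg}(\widehat D)\le C'd^{C'}n^{-\alpha}
$$
for all $n$, all $d$ and all distributions satisfying Assumptions 1–2, (1) and (C1)–(C4).

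### 3.1 Upper bounds

The first three results concern problem (2), with $X,\beta,Q$ as in (C1)–(C3). Write $g_i=Q(T_i)-f_i$. Let $\|p\|$ be the Euclidean norm of the coefficients of a polynomial $p$, and let $N_I=\#\{i:f_i\in I\}$.

**Lemma 1.** *With probability at least $1-2/n$, the following holds for all grid intervals $J\subseteq I$ with $N_I\ge1$, all layers $l$ and all polynomials $p$ of degree at most $K$. With $\omega_i=\omega_{I,l,i}(X_i)$,*
$$
\Big|\sum_{f_i\in J}\omega_ig_i\,p(T_i)\Big|\le\Lambda_I\Big\{\max_{f_i\in I}\omega_i|p(T_i)|+\frac{\|p\|}{n}\Big\},
$$
*where $\Lambda_I=C(N_Id^K\log n)^{1/2}+\sum_{f_i\in I}|b(X_i)|\ge1$.*

Choose $-1=a_0<\dots<a_K=1$ so that $Q$ is monotone on each piece $[a_{j-1},a_j]$. Call piece $j$ *active* at level $v$ if exactly one of its endpoints has $Q>v$. An active piece contains a unique point $z_j(v)$ that separates $\{Q>v\}$ from $\{Q\le v\}$. This point is monotone in $v$ and satisfies $Q\{z_j(v)\}=v$.

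**Lemma 2.** *Let $|v|\le B$, and put $p_v(t)=\pm\prod_{j\text{ active}}\{t-z_j(v)\}$, with the plus sign if and only if $Q(1)>v$. Then $\{Q(t)-v\}p_v(t)\ge0$ on $[-1,1]$. If $K\ge2$ and $\widetilde p$ is a product of at most $K-1$ of these factors, then*
$$
|Q(t)-v|^{q-1}\le C|\widetilde p(t)|\qquad(|t|\le1).
$$

**Proposition 1.** *The algorithm can be implemented in time polynomial in $(n,d)$. For an independent covariate $X$,*
$$
E|\widehat\tau(X)-Q(T)|^q\le C(d\log n)^C\{n^{-1/2}+E|b(X)|\}\qquad\text{if }K\ge2,
$$
$$
E|\widehat\tau(X)-Q(T)|\le C(d\log n)^C\{n^{-1/3}+E|b(X)|\}\qquad\text{if }K=1.
$$

For non-monotone links, the error bound is the $q$th root of the bias. For monotone links, it is linear in the bias. This difference compounds over the stages.

**Theorem 1.** *Suppose that Assumptions 1–2, (1) and (C1)–(C4) hold with $K\ge2$. The learner of Section 2 is efficient, and*
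$$
E\,\mathrm{Reg}(\widehat D)\le C(d\log n)^C\,n^{-\rho^H/2}.
$$
*It does not need to know $s$, $\kappa$ or $C_0$.*

**Theorem 2.** *Suppose that Assumptions 1–2, (1) and (C1)–(C3) hold with $K=1$. For every fixed $H$, the learner of Section 2 is efficient and satisfies $E\,\mathrm{Reg}(\widehat D)\le C(d\log n)^Cn^{-1/3}$.*

Without a limit on computation, exponent $1/2$ is attainable for all $H$ and $K$. Each optimal rule treats a union of at most $K$ parallel slabs, and these sets have VC dimension $O(d)$. Maximizing the inverse probability weighted value therefore gives expected regret at most $C(d/n)^{1/2}$, by the standard argument in Kitagawa and Tetenov (2018).

### 3.2 Lower bound

We use the standard learning with errors (LWE) assumption, in its form with sign secrets.

**Assumption 3** (LWE). For every constant $C_*$ there are a modulus $m=m(k)\ge k^{C_*}$, computable in time polynomial in $k$, and a law for integer errors with $|e|\le mk^{-C_*}$, such that the following holds. Draw $w$ uniformly from $\{\pm1\}^{k-1}$. No randomized polynomial-time algorithm distinguishes independent samples
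$$
(\mathbf a,\ \mathbf a^{\rm T}w+e \bmod m),\qquad \mathbf a\text{ uniform on }\mathbb Z_m^{k-1},
$$
from independent uniform samples on $\mathbb Z_m^k$, with advantage bounded away from zero as $k\to\infty$.

By Regev (2009) and Micciancio (2018), Assumption 3 holds unless the length of the shortest vector in an arbitrary lattice can be approximated within some polynomial factor in quantum polynomial time.

The next lemma hides a treatment effect of size $\epsilon$ at the cost of a bias of size only $\epsilon^q$.

**Lemma 3.** *Let $K\ge2$, $k\ge2$, $0<\epsilon\le c$ and $\eta=k^{-4s}$. There is a link $Q$ satisfying (C2)–(C3) with the following property. For each $w\in\{\pm1\}^{k-1}$ there are a unit vector $\beta\in\mathbb R^{k^2}$ and laws $P_0,P_1$ of a pair $(X,R)$, with $\|X\|\le1$ and $R=\pm1$, such that, writing $T=\beta^{\rm T}X$:*

*(i) Under $P_0$, $Q(T)=0$. Under $P_1$, either $Q(T)=0$ or $|Q(T)|\ge c\eta\epsilon$. Moreover, $U:=E_{P_1}\max\{Q(T),0\}\ge c\eta\epsilon k^{-2}$.*

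*(ii) For $0\le\nu\le1/2$, let $P_\nu=\nu P_1+(1-\nu)P_0$. Then $E_{P_\nu}(R\mid X)=Q(T)-b(T,\nu)$, where $|b|\le C\nu\eta\epsilon^q$. Neither $U$ nor the function $b$ depends on $w$. Both can be computed to accuracy $\varepsilon'$ in time polynomial in $k$, $1/\epsilon$ and $1/\varepsilon'$.*

*(iii) Given $j\in\{0,1\}$, an efficient procedure that does not know $w$ turns LWE samples with secret $w$ into a draw within total variation distance $Ck^{1-C_*}\epsilon^{-1/2}$ of $P_j$. It turns uniform samples into a draw from a law $P_\varnothing$ that does not depend on $j$. Under $P_\varnothing$, $R$ is a fair sign independent of $X$.*

Three devices in the proof come from Diakonikolas et al. (2022): rejection sampling of LWE data, mixing over lattice spacings, and a polynomial lift of the covariates. See also Bruna et al. (2021). The new steps are a finite-difference cancellation that produces the power $q$, and the use of the hidden benefit at one stage to supply the bias needed at the preceding stage.

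**Theorem 3.** *Let $K\ge2$ and suppose that Assumption 3 holds. No efficient learner attains an exponent $\alpha>\rho^H/2$. This remains true if the learner chooses the treatments of its $n$ patients adaptively and (C4) is required under every treatment assignment scheme. Hence the supremum of the exponents attained by efficient learners is*
$$
\frac12\Big(\frac{1+\kappa}{q+\kappa}\Big)^H .
$$

Table 1 gives examples. Smoothness improves the exponent up to order $K-1$ and no further. A margin condition slows the decay, but no finite $\kappa$ stops it.

**Table 1.** Regret exponents. The first three rows are exact under Assumption 3.

| Setting | $H=1$ | $H=2$ | $H=3$ |
|---|---|---|---|
| Efficient, $K=2$, any $s$, $\kappa=0$ | $1/4$ | $1/8$ | $1/16$ |
| Efficient, $K=2$, any $s$, $\kappa=1$ | $1/3$ | $2/9$ | $4/27$ |
| Efficient, $K=3$, $s=1$, $\kappa=0$ | $1/6$ | $1/18$ | $1/54$ |
| Efficient, monotone links | $\ge1/3$ | $\ge1/3$ | $\ge1/3$ |
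| Unrestricted computation | $\ge1/2$ | $\ge1/2$ | $\ge1/2$ |

## 4 Discussion

Backward induction extends the non-monotone single-index model to any fixed number of decisions in polynomial time. Its regret exponent shrinks at every stage, and under LWE no efficient method avoids this loss. The cause is that a contrast is defined under optimal future treatment. A future benefit that is too small to find efficiently can conceal a much larger benefit today.

The results are worst-case statements in which the dimension may grow. Our hard distributions have a highly concentrated index and include patients with no treatment effect. They violate the density and simple-root conditions of Ghosh et al. (2021), so there is no conflict with asymptotics for one fixed distribution. The efficient exponent under those stronger conditions remains open.

We have not optimized the power of $d$, and we do not claim that $1/3$ is the best exponent for monotone links. The algorithm is designed to identify the rate and is too slow for routine use. It returns a treatment rule, but no estimate of $\beta_h$.

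Proposition 1 applies to any bounded pseudo-outcome. In a one-stage observational study, one may use a bounded augmented inverse probability weighted pseudo-outcome, with nuisance functions fitted on separate data. Then $E|b|$ is bounded by the usual product of the propensity and outcome regression errors.

## Appendix

### A.1 Proof of Lemma 1

For a standard normal vector $W$, each summand of $\Phi_i$ equals
$$
E_W\exp\sum_{j\le i}\{r_jW^{\rm T}\psi_j-(W^{\rm T}\psi_j)^2/2\}.
$$
Since $\cosh y\le e^{y^2/2}$, the average of $\Phi_i(x,v,1)$ and $\Phi_i(x,v,-1)$ is at most $\Phi_{i-1}$. Hence $|\lambda_i|\le1$, and convexity in $r\in[-1,1]$ gives
$$
\Phi_i\le\Phi_{i-1}\{1+r_i\lambda_i(X_i,f_i)\}.
$$
Condition on the past and on $(X_i,Z_i)$. In the first two cases of Step 3, $r_i\lambda_i\le0$. In the third, $\lambda_i$ has mean zero and $r_i$ varies by $1/n$, so $E(r_i\lambda_i)\le1/n$. Therefore $E\Phi_n\le e\Phi_0\le n^C$.

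Define $\Phi_i'$ in the same way, with $r_i'=\{Z_i-E(Z_i\mid X_i)\}/(2B)$ in place of $r_i$. Given the past, $X_i$ and $f_i$, this residual has mean zero. Thus $E\Phi_n'\le\Phi_0$.

We have $\log\det\Sigma_n\le Cd^K\log n$. By Markov's inequality, with probability at least $1-2/n$,
$$
S_n^{\rm T}\Sigma_n^{-1}S_n\le Cd^K\log n
$$
for all $(I,J,l)$ and both residual sequences.

Write $p(\beta^{\rm T}x)=\theta^{\rm T}\phi(x)$, where $\|\theta\|\le\|p\|$. Then
$$
|\theta^{\rm T}S_n|\le(Cd^K\log n)^{1/2}(\theta^{\rm T}\Sigma_n\theta)^{1/2}
\le(Cd^K\log n)^{1/2}\Big\{\|p\|+nN_I^{1/2}\max_{f_i\in I}\omega_i|p(T_i)|\Big\}.
$$
Divide by $n$ and use $g_i=2B(r_i-r_i')-b(X_i)$. ∎

### A.2 Proof of Lemma 2

As $t$ decreases from $1$, the indicator of $Q(t)>v$ changes once at each $z_j(v)$, and so does the sign of $p_v$. This proves the first claim.

Two of the points $z_j(v)$ can coincide only at an interior local minimum, which is a double zero of $Q-v$. Three cannot coincide. Thus, for any $i$ of these points with $1\le i\le s$, the Hermite interpolation remainder bounds $|Q(t)-v|$ by the product of their distances from $t$.

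Let $\widetilde p$ have degree $j\le K-1$. If $j\le s_*$, this gives $|Q(t)-v|\le C|\widetilde p(t)|$, which also holds for $j=0$. If $j>s_*$, use the $s_*$ roots nearest to $t$ to get $|Q(t)-v|^{j/s_*}\le|\widetilde p(t)|$. The claim follows because $|Q-v|$ is bounded and $q-1\ge\max(1,j/s_*)$. ∎

### A.3 Proof of Proposition 1

The distribution $\varpi_i$ depends only on earlier observations and forecasts. By Jensen's inequality, it suffices to bound $n^{-1}E\sum_i|g_i|^q$, where we put $q=1$ if $K=1$. We work on the event of Lemma 1. Its complement contributes $O(1/n)$.

**Layers.** Fix $I$ and $l$. Over the whole run, $\log\det M_{I,l}$ increases by at most $(d+1)\log(1+2n^3)\le L/16$. An observation with $f_i\in I$ and $0<\omega_i<1$ has $\omega_i^2\bar X_i^{\rm T}M_{I,l}^{-1}\bar X_i>L/(4n_l)$. It therefore increases the log determinant by at least $L/(8n_l)$. So at most $n_l/2$ observations pass beyond layer $l$.

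By induction, at most $n_l$ observations with $f_i\in I$ have positive weight in layer $l$. All but at most $L$ have weight one in some layer. Consequently,
$$
\sum_{f_i\in I}|g_i|^q\le CL+\sum_l\sum_{f_i\in I}\omega_{I,l,i}(X_i)|g_i|^q. \tag{A.1}
$$

**Blocks.** Suppose $K\ge2$ and put $t_0=a_1$. When all $K$ pieces are active, $z_1(v)\le t_0\le z_K(v)$, and we define
$$
\sigma(v)=\max\{t_0-z_1(v),\ z_K(v)-t_0,\ 1/n\}.
$$
Partition the grid into $O(\log^2n)$ intervals, called blocks, such that within each block:

- (a) the set $\{j:Q(a_j)>v\}$ is constant;
- (b) $\sigma(v)$, if defined, varies by at most a factor of two;
- (c) for each power of two $u\ge1/n$ and each sign with $|t_0\pm u|\le1$, the function $\max\{|Q(t_0\pm u)-v|,1/n\}$ varies by at most a factor of two.

This is possible because $O(\log n)$ functions are involved. Each is built from a bounded number of monotone functions and needs $O(\log n)$ cuts.

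Fix a block $I$ with $N_I\ge1$ and a layer $l$. Write $\Lambda=\Lambda_I$ and $p_i=p_{f_i}(T_i)$. Sums below run over the at most $n_l$ observations with $f_i\in I$ and $\omega_i>0$. We claim that
$$
\sum\omega_i|g_i|^q\le CL\Lambda. \tag{A.2}
$$
By summation by parts, Lemma 1 remains valid when its summands are multiplied by a function of $f_i$. The bound is then multiplied by the supremum norm plus the total variation of that function on $I$. The roots are bounded and monotone in $v$. This multiplier is therefore at most $C$ for each coefficient of $p_v$, or of a fixed subproduct of its factors.

If fewer than $K$ pieces are active, Lemma 2 gives $\sum\omega_i|g_i|^q\le C\sum\omega_ig_ip_i\le C\Lambda$, as required.

Now suppose that all pieces are active, and let $\sigma=\max_{v\in I}\sigma(v)$. Put
$$
y_i=T_i-t_0,\qquad V=2n^{-2}+\sum\omega_i^2y_i^2.
$$
Choose a power of two $u$ with $4n_lu^2\le V<16n_lu^2$. For $\theta=(-t_0,\beta^{\rm T})^{\rm T}$, we have $\theta^{\rm T}M_{I,l}\theta\le V$ at all times. Step 1 and the Cauchy–Schwarz inequality give
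$$
\omega_i|y_i|\le(LV/n_l)^{1/2}\le4L^{1/2}u. \tag{A.3}
$$
Expand $p_v$ in powers of $t-t_0$. Its constant coefficient has supremum norm and variation at most $C\sigma$. For the other terms, use (A.3) and $|y_i|\le2$. Lemmas 1 and 2 yield
$$
\sum\omega_i|g_ip_i|\le C\Lambda(L^{1/2}u+\sigma). \tag{A.4}
$$

*Case 1: $u\le2\sigma$.* If $\sigma\le2/n$, then (C2) and (A.3) give $\omega_i|g_i|\le\omega_i|y_i|+\sigma\le CL^{1/2}/n$, which implies (A.2).

If $\sigma>2/n$, then (b) gives $z_K(v)-z_1(v)\ge\sigma/2$ throughout $I$. Some root of $p_{f_i}$ is therefore at distance at least $\sigma/4$ from $T_i$. Applying Lemma 2 to the other roots gives $|g_i|^q\le C|g_ip_i|/\sigma$. Now (A.4) implies (A.2).

*Case 2: $u>2\sigma$.* The term $2n^{-2}$ and the observations with $|y_i|<u$ together contribute at most $2n_lu^2$ to $V$. Hence one of the sets $\{y_i\ge u\}$ and $\{y_i\le-u\}$ contributes at least $n_lu^2$. We treat the first. The second is symmetric, with $z_1$ in place of $z_K$. By (A.3),
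$$
\sum_{y_i\ge u}\omega_iy_i\ge n_lu/(4L^{1/2}).
$$
All roots lie within $u/2$ of $t_0$, and $|Q(t)-v|$ is nondecreasing for $t\ge z_K(v)$. Thus $y_i\ge u$ implies
$$
|g_ip_i|\ge2^{-K}y_iu^{K-1}\min_{v\in I}|Q(t_0+u)-v|.
$$
Combining the last two displays with (A.4), and then using (c), we obtain
$$
n_lu^{K-1}\max_{v\in I}|Q(t_0+u)-v|\le CL\Lambda. \tag{A.5}
$$

Let $\widetilde p_v(t)=p_v(t)/\{t-z_K(v)\}$ and $\widetilde p_i=\widetilde p_{f_i}(T_i)$. A nonzero product $g_i\widetilde p_i$ has the sign of $T_i-z_K(f_i)$. Lemma 1 gives $|\sum\omega_ig_i\widetilde p_i|\le C\Lambda$, so
$$
\sum\omega_i|g_i\widetilde p_i|\le C\Lambda+2\sum_{T_i>z_K(f_i)}\omega_i|g_i\widetilde p_i|.
$$
In the last sum, a term with $y_i<u$ is at most $(2u)^{K-1}|Q(t_0+u)-f_i|$. These terms total at most $CL\Lambda$ by (A.5). A term with $y_i\ge u$ is at most $2\omega_i|g_ip_i|/u$. These terms total at most $CL^{1/2}\Lambda$ by (A.4). Lemma 2 now gives (A.2).

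Summing (A.1) and (A.2) over the $O(\log^2n)$ blocks and $O(\log n)$ layers proves the bound for $K\ge2$.

**Monotone links.** For $K=1$, use $O(n^{1/3})$ blocks of diameter at most $n^{-1/3}$. Within a block $I$, fix $v\in I$ and replace $g_i$ by $Q(T_i)-v$. Lemma 1 then holds with $\Lambda=\Lambda_I+N_In^{-1/3}$.

If the piece is inactive at $v$, the polynomial $p=1$ gives (A.2). Otherwise repeat the argument above at the single level $v$, with $t_0=z_1(v)$ and $\sigma=1/n$. Only the first part of Case 1 and Case 2 occur, and $\widetilde p_v=\pm1$. This gives (A.2) with $q=1$. Finally, $\sum_IN_I^{1/2}\le Cn^{2/3}$ by the Cauchy–Schwarz inequality, which proves the second bound.

**Running time.** There are $O(n^4\log n)$ triples $(I,J,l)$, with matrices of order $O(d^K)$. Round the data towards zero to $O(\log(nd))$ binary digits. This adds $O(1/n)$ to $E|b|$. The nonzero weights are powers of two bounded below by $n^{-C}$, so the matrix operations can be done exactly in polynomial time. Computing $\lambda_i$ to within $1/n$ changes the bound on $E(r_i\lambda_i)$ by $O(1/n)$, which affects only constants. ∎

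### A.4 Proofs of Theorems 1 and 2

Let $\Delta_h=|\tau_h|\,1\{\widehat D_h(X_h)\ne1(\tau_h>0)\}$. Let $\bar\Delta_h$ be its mean over the training data and an independent trial patient.

By telescoping, the loss from following $\widehat D$ after stage $h$, instead of acting optimally, is the conditional mean of $\sum_{j>h}\Delta_j$ under $\widehat D$. The likelihood ratio of any regime with respect to the trial is at most $c_0^{-H}$. In particular,
$$
E\,\mathrm{Reg}(\widehat D)\le c_0^{-H}\sum_h\bar\Delta_h.
$$
Condition on the groups used after stage $h$. By (4), $E(Z_h\mid\mathcal H_h)$ is the contrast at stage $h$ when $\widehat D$ is followed afterwards. Hence (2) holds with link $Q_h$, and after averaging over those groups,
$$
E|b|\le2c_0^{-H}\sum_{j>h}\bar\Delta_j.
$$

A wrong decision implies $|\tau_h|\le|\widehat\tau_h-\tau_h|$. For $K\ge2$, Condition (C4) therefore gives, for all $u>0$,
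$$
\bar\Delta_h\le C_0u^{1+\kappa}+u^{1-q}E|\widehat\tau_h-\tau_h|^q.
$$
Take $u^{q+\kappa}=E|\widehat\tau_h-\tau_h|^q$, as in Audibert and Tsybakov (2007). Proposition 1 yields
$$
\bar\Delta_h\le C(d\log n)^C\Big(n^{-1/2}+\sum_{j>h}\bar\Delta_j\Big)^{\rho}.
$$
Backward induction gives $\bar\Delta_h\le C(d\log n)^Cn^{-\rho^{H-h+1}/2}$, which proves Theorem 1.

For $K=1$, Proposition 1 gives $\bar\Delta_h\le C(d\log n)^C(n^{-1/3}+\sum_{j>h}\bar\Delta_j)$, which proves Theorem 2. ∎

### A.5 Proof of Lemma 3

**The link.** Put $\delta=\epsilon^{1/s_*}$, and take $\epsilon$ so small that $K\delta\le1/600$. Fix a smooth nondecreasing function $\vartheta$ that is the identity on $[-1,1]$ and is constant on each side of $[-2,2]$. Fix a smooth nonincreasing $\zeta$ that equals one on $(-\infty,1/300]$ and zero on $[1/144,\infty)$. Let $a=K\delta$ if $s<K-1$, and $a=1/600$ otherwise. Define
$$
\Gamma(y)=\epsilon\,\zeta(y)\prod_{i=1}^{K-1}\Big\{\frac{a\vartheta(y/a)}{\delta}-i+\frac12\Big\}.
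$$
If $s<K-1$, the product is a fixed function of $y/\delta$ with bounded derivatives, and $\epsilon=\delta^s$. Otherwise $\epsilon=\delta^{K-1}$ cancels the denominators. In both cases, $\Gamma$ and its first $s$ derivatives are bounded by $C$.

The product has at most $K-1$ monotone pieces and is a positive constant for $y\ge1/300$. Hence $\Gamma$ has at most $K$ monotone pieces. On
$$
I_j=[j\delta,(j+\tfrac14)\delta],\qquad j=0,\dots,K-1,
$$
it has sign $(-1)^{K-1-j}$ and satisfies $c\epsilon\le|\Gamma|\le C\epsilon$. Set $Q(T)=c_1\eta\,\Gamma(k^4T)$. For small $c_1$, this link satisfies (C2)–(C3) and $|Q|\le1/4$.

Let $\bar w=(-w^{\rm T},1)^{\rm T}$. For $x$ in the cube $\mathcal C=[-\frac12,\frac12)^k$, put
$$
t=k\bar w^{\rm T}x,\qquad X=\mathrm{vec}(xx^{\rm T})/k,\qquad\beta=\mathrm{vec}(\bar w\bar w^{\rm T})/k.
$$
Then $\|X\|\le1$, $\|\beta\|=1$ and $T=t^2/k^4$. Thus $Q(T)=F(t):=c_1\eta\,\Gamma(t^2)$, which vanishes for $|t|\ge1/12$.

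**Two auxiliary laws.** We define densities $\xi_0,\xi_1$ for a pair $(\theta,R)\in\mathbb R\times\{\pm1\}$. Under both, $\theta$ is symmetric.

Under $\xi_0$, $|\theta|$ is uniform on $[1/8,1/6]$ and $R$ is an independent fair sign.

Under $\xi_1$, $\theta^2$ is supported on $\bigcup_jI_j$, with density proportional to $\binom{K-1}{j}/|\Gamma|$ on $I_j$. Also $E(R\mid\theta)=F(\theta)$. Here $|\theta|\le(K\delta)^{1/2}\le1/24$, and
$$
E_{\xi_1}\{F(\theta)\theta^i\}=0\qquad(0\le i\le2K-3). \tag{A.6}
$$
For odd $i$, this follows from symmetry. For even $i$, the expectation is proportional to
$$
\int_0^{\delta/4}\sum_{j=0}^{K-1}(-1)^j\binom{K-1}{j}(j\delta+y)^{i/2}\,dy.
$$
The integrand is a difference of order $K-1$ of a polynomial of degree at most $K-2$, so it vanishes. In particular, $R$ is a fair sign under both laws.

**The sampler.** Let $\chi$ be the density on $[1,4]$ proportional to $\{(\gamma-1)(4-\gamma)\}^{2K}$. Given $j$, repeat the following trial until it accepts.

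1. Take a fresh sample in $\mathbb Z_m^k$, add a uniform vector from $[0,1)^k$, and divide by $m$. Call the result $z\in(\mathbb R/\mathbb Z)^k$.
2. Draw $(\theta,R)\sim\xi_j$ and $\gamma\sim\chi$ independently. Add $\gamma\theta$ to the last coordinate of $z$.
3. Put $N=\lceil k\gamma\rceil$. Choose uniformly a point $\widetilde z\in[-N/2,N/2)^k$ congruent to $z$, and set $x=\widetilde z/(k\gamma)$.
4. If $x\in\mathcal C$, accept $(x,R)$ with probability $\{N/(k\gamma)\}^k/3<1$.

For uniform input, $z$ is uniform and independent of $(\theta,R,\gamma)$. The output is then a uniform point of $\mathcal C$ and an independent fair sign. This defines $P_\varnothing$.

For LWE input, the first $k-1$ coordinates of $z$ are uniform, and $\bar w^{\rm T}z\equiv\gamma\theta+e'\pmod1$. Here $|e'|\le2k^{1-C_*}$, and these coordinates and $e'$ are jointly independent of $(\theta,R,\gamma)$. Call the trial *ideal* if $e'$ is replaced by zero, and let $P_j$ be the law of an accepted ideal trial.

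The actual trial is the ideal trial with $\theta$ shifted by $e'/\gamma$. As a function of $\theta$, each $\xi_j(\theta,R)$ has total variation at most $C\delta^{-1/2}\le C\epsilon^{-1/2}$. The laws of the two trials are therefore within total variation distance $Ck^{1-C_*}\epsilon^{-1/2}$.

Given $\gamma$, an ideal trial accepts $(x,R)$ with sub-probability density $\frac13\sum_{i\in\mathbb Z}\gamma^{-1}\xi_j(t-i/\gamma,R)$ on $\mathcal C\times\{\pm1\}$. Integrate over $\gamma$, substituting $u=i/\gamma$ when $i\ne0$. The density of $P_j$ is
$$
\frac1{3\mathsf a_j}\Big\{c_\chi\,\xi_j(t,R)+\int G(t-\theta)\,\xi_j(\theta,R)\,d\theta\Big\},\qquad
G(u)=\frac1{|u|}\sum_{i\ge1}\chi\Big(\frac i{|u|}\Big), \tag{A.7}
$$
where $\mathsf a_j\le1$ is the acceptance probability and $c_\chi=E(1/\gamma)\ge1/4$.

We need three properties of $G$.

- It vanishes for $|u|\le1/4$.
- It is at least $c$ for $|u|\ge1/3$, because $[3|u|/2,3|u|]$ then contains at least $3|u|/4$ integers.
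- It and its first $2K-2$ derivatives are bounded. Indeed, at most $4|u|$ summands are nonzero, and the $r$th derivative of each $|u|^{-1}\chi(i/|u|)$ is $O(|u|^{-r-1})$.

For uniform $x$, the variable $t$ is a sum of $k$ independent uniforms on $[-k/2,k/2]$, whatever $w$ is. Its density is symmetric, unimodal, at most $1/k$, and supported in $[-k^2/2,k^2/2]$. Hence $\Pr(|t|>1/2)\ge1/2$, and the density is at least $1/(2k^2)$ on $[-1/2,1/2]$. Since $|\theta|\le1/6$, the second property of $G$ gives $\mathsf a_j\ge c$. This proves (iii).

**Proof of (i).** By (A.7), $|t|\ge1/12$ under $P_0$, so $F(t)=0$. Under $P_1$, either $t^2\in\bigcup_jI_j$ or $|t|\ge5/24$. In the first case $|F(t)|\ge c\eta\epsilon$, and in the second $F(t)=0$. The first term of (A.7) gives $P_1(t^2\in I_{K-1})\ge ck^{-2}$. Since $F>0$ on that event, $U\ge c\eta\epsilon k^{-2}$.

**Proof of (ii).** On $|t|\le1/24$, only the first term of $P_1$ contributes, so $E(R\mid x)=F(t)$. On $1/24<|t|<5/24$, only $P_0$ contributes, so $E(R\mid x)=0=F(t)$ almost surely. On $|t|\ge5/24$, we have $F(t)=0$ and
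$$
E(R\mid x)=\frac{\nu\,\mathsf a_1^{-1}E_{\xi_1}\{F(\theta)G(t-\theta)\}}{\nu\,\mathsf a_1^{-1}E_{\xi_1}G(t-\theta)+(1-\nu)\,\mathsf a_0^{-1}E_{\xi_0}G(t-\theta)}. \tag{A.8}
$$
Under $\xi_0$, the sign of $\theta$ is opposite to that of $t$ with probability $1/2$, and then $|t-\theta|\ge1/3$. The denominator is therefore at least $c$. In the numerator, expand $G$ around $t$ to order $2K-3$. By (A.6), only the remainder survives. The numerator is thus at most $C\nu\eta\epsilon\delta^{K-1}=C\nu\eta\epsilon^q$ in absolute value.

The conditional mean is even in $t$, so it is a function of $(T,\nu)$. Finally, $U$, $\mathsf a_0$, $\mathsf a_1$ and the expectations in (A.8) do not involve $w$. They are integrals in at most two variables of explicit piecewise smooth functions, and quadrature computes them in the stated time. ∎

### A.6 Proof of Theorem 3

Suppose that an efficient learner attains $\alpha>\rho^H/2$. We allow it to choose treatments adaptively, which includes fair randomization as a special case. Let $k\to\infty$, $d=k^2$ and $n=k^{C_2}$, where the integer $C_2$ is chosen below.

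**Parameters.** Define
$$
\epsilon_{H+1}^{1+\kappa}=n^{-1/2},\qquad
\epsilon_h^{q+\kappa}=k^{-3}\epsilon_{h+1}^{1+\kappa}\quad(h=H,\dots,1).
$$
Every $\epsilon_h$ tends to zero and is at least an inverse polynomial in $k$. Moreover,
$$
\epsilon_1^{1+\kappa}\ge k^{-3H}n^{-\rho^H/2}. \tag{A.9}
$$
Apply Lemma 3 at stage $h$ with $\epsilon_h$ and an independent uniform secret $w_h$. This gives $Q_h$, $\beta_h$, $P^{(h)}_\nu$, $U_h$ and $b_h$. Put $\bar\nu_h=c_2(\eta\epsilon_h)^\kappa$, with a small constant $c_2\le1/2$. For $\nu\le\bar\nu_h$, Lemma 3 gives
$$
|b_h(\cdot,\nu)|\le Ck^{-1}\bar\nu_{h+1}U_{h+1}\quad(h<H),\qquad
|b_H(\cdot,\nu)|\le Ck^{-3}n^{-1/2}. \tag{A.10}
$$

**The population.** A patient starts with $\nu_1=\bar\nu_1$. At stage $h$, draw $(X_h,R_h)\sim P^{(h)}_{\nu_h}$ and reveal $X_h$. Write $T_h=\beta_h^{\rm T}X_h$. For $h<H$, after $A_h$ is chosen, set
$$
\nu_{h+1}=\bar\nu_{h+1}/2+A_h\,b_h(T_h,\nu_h)/U_{h+1}.
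$$
By (A.10), $\nu_{h+1}\in[0,\bar\nu_{h+1}]$ for large $k$. The outcome is $Y=H^{-1}\sum_hA_hR_h$.

Call this population $\mathcal E_H$. Let $\mathcal E$ be the same population, except that $R_H$ is drawn with conditional mean $Q_H(T_H)$.

We check that $\mathcal E$ satisfies (1) for every choice of secrets. Each $\nu_h$ is a function of the history, and later covariates do not depend on $R_h$. We claim that, before $X_h$ is drawn, the optimal mean of $\sum_{j\ge h}A_jR_j$ is $\nu_hU_h$ plus a nonnegative constant. For $h=H$, this follows from Lemma 3(i). If it holds at $h+1$, then choosing $A_h=1$ instead of $A_h=0$ gains
$$
\{Q_h(T_h)-b_h(T_h,\nu_h)\}+U_{h+1}\frac{b_h(T_h,\nu_h)}{U_{h+1}}=Q_h(T_h).
$$
The value of $A_h=0$ is a nonnegative constant, so Lemma 3(i) gives the claim at $h$.

Thus $\tau_h=Q_h(T_h)/H$, and (C1)–(C3) hold. Under any assignment scheme,
$$
\Pr(0<|\tau_h|\le u)\le\bar\nu_h\,1(u\ge c\eta\epsilon_h/H)\le u^\kappa
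$$
if $c_2$ is small enough, so (C4) holds. By (A.9), the optimal value is at least
$$
\bar\nu_1U_1/H\ge V_0:=k^{-C_1}n^{-\rho^H/2},
$$
where the integer $C_1$ does not depend on $C_2$. Choose $C_2$ so large that $V_0\ge n^{-1/2}$ and the learner's regret bound is $o(V_0)$.

**A test.** Given a population, train the learner on $n$ patients and apply its regime to $n^2$ new patients. Accept if their average outcome exceeds $V_0/4$. This test runs in time polynomial in $k$.

When trained in $\mathcal E$, the regime has value at least $V_0/2$ with probability $1-o(1)$, by Markov's inequality. By (A.10) and the chain rule, the Kullback–Leibler divergence between the training records in $\mathcal E$ and $\mathcal E_H$ is at most $Cn\sup b_H^2=O(k^{-6})$. The values of any fixed regime in these two populations differ by at most $\sup|b_H|=o(V_0)$. By Pinsker's and Chebyshev's inequalities, the test accepts $\mathcal E_H$ with probability $1-o(1)$.

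For $0\le h<H$, obtain $\mathcal E_h$ from $\mathcal E_H$ by drawing $(X_j,R_j)$ independently from $P_\varnothing$ at every stage $j>h$. In $\mathcal E_0$ every regime has value zero, so the test accepts with probability $o(1)$.

**The reduction.** Given an LWE challenge, choose $h$ uniformly from $\{1,\dots,H\}$ and simulate patients as follows.

- Generate $w_1,\dots,w_{h-1}$, and use ideal trials for the stages before $h$. These secrets suffice to compute $\nu_1,\dots,\nu_h$, because $U_h$ does not depend on $w_h$.
- At stage $h$, draw $j\sim\mathrm{Bernoulli}(\nu_h)$ and apply Lemma 3(iii) to the challenge.
- After stage $h$, use $P_\varnothing$.

Only polynomially many draws are needed. Choose $C_*$ in Assumption 3 so large that their total error from Lemma 3(iii) is $o(1)$. The recursion for $\nu_h$ has polynomially bounded Lipschitz constants, by (A.8). Computing all probabilities to a sufficiently small inverse-polynomial error, and generating digits of real variables on demand, adds a further $o(1)$.

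Up to these errors, LWE samples produce $\mathcal E_h$ and uniform samples produce $\mathcal E_{h-1}$. The differences in acceptance probability telescope over $h$. The test therefore distinguishes the two cases with advantage $1/H-o(1)$, which contradicts Assumption 3. The last statement of the theorem follows from Theorem 1. ∎
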